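# Reweighted Gradient Flow on Two-Layer Networks: Two Ambiguous Inputs Make Every Nondegenerate Minimizer Reachable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which global minimizers training can reach when the dataset and the initialization are fixed and only the weights of the examples vary over time. For linear models, and for networks in the infinite-width kernel limit, reweighting is known to give the same predictor as uniform weighting. We analyze overparameterized two-layer tanh networks of finite width $h$ with generic inputs. If every input has one label, the reachable interpolants form a set of full dimension. Under kernel scaling, however, their predictions agree up to $O(\sqrt{\log h/h})$, uniformly over all schedules. If just two inputs each occur with two different labels, a network that can be trained to one global minimizer can be steered exactly to every nondegenerate one. The only further restriction is that first-layer weights cannot move orthogonally to the data. For SGD with small steps, reordering the training stream suffices to reach any such target to any accuracy. The proof shows that the gradient fields of two inputs control all neurons independently.

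## 1. Introduction

An overparameterized network has many global minimizers, and the training procedure decides which one is learned. Importance weighting, distributionally robust optimization and curricula all try to influence this choice by changing how much each example counts at each moment. Byrd and Lipton (2019) and Sagawa et al. (2020) observed that the effect of such weights largely disappears once the data are fitted. In contrast, Shumailov et al. (2021) planted backdoors in networks by changing only the order of unmodified training examples.

The closest theoretical work is Zhai et al. (2023). They consider *generalized reweighting*, in which the weights vary during training and converge to positive limits. For the square loss, they prove that it learns the same predictor as uniform weighting in linear models. For fully connected networks with a nonsingular tangent kernel, they prove the same in the limit of infinite width. Their argument compares the network with its linearization, so it leaves the following question open.

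> For a network of a given finite width, which global minimizers can be reached by reweighting a fixed dataset?

We address this question for two-layer tanh networks. The answer depends on whether the dataset contains *ambiguous* inputs, meaning inputs that occur with more than one label. Repeated measurements and disagreeing annotators both produce such inputs. In a linear model they give reweighting no influence over which minimizer is learned. In a tanh network, two of them give it essentially complete control, however small the disagreement between the labels is.

### 1.1 Contributions

**Complete control:** With two ambiguous inputs, every nondegenerate global minimizer compatible with the span of the data is the exact limit of a schedule that is eventually uniform (Theorem 4.3 and Corollary 4.4). If all inputs are ambiguous, the weights can stay arbitrarily close to uniform (Theorem 4.6).

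**Data order:** SGD can be steered to the same targets, up to an error proportional to its step size, while using every example equally often (Theorem 4.5).

**The role of ambiguity:** Without ambiguous inputs, reweighting still reaches a full-dimensional set of interpolants, but its effect on predictions vanishes with the width under kernel scaling (Theorem 4.7). This bound holds for all schedules simultaneously, including those that depend on the width and on the initialization.

**Mechanism:** The gradient fields of two generic inputs have the largest possible Lie rank at every nondegenerate parameter, at every width (Theorem 6.2).

## 2. Related Works

**Reweighting:** Xu et al. (2021) study importance weights under margin maximization. Wang et al. (2022) show that fixed weights regain an effect on linear classifiers when the loss has a polynomial tail. We keep the standard losses and describe the set of all possible outcomes. Theorem 4.7(b) is a version of the result of Zhai et al. (2023) that is uniform over schedules and does not need the weights to converge. Their result also covers deeper networks and discrete steps.

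**Order of examples:** The attack of Shumailov et al. (2021) selects batches whose gradients approximate a desired gradient. Iterative machine teaching (Liu et al., 2017) selects examples to guide a linear learner. In our setting the available gradients can span a tiny subspace, and most directions are obtained only through Lie brackets. Dherin (2023) and Rukhovich et al. (2025) use the first bracket to describe the effect of training order. *Lost in Discretization* (arXiv:2612.47272, Appendix R) studies local reachability under reweighting of a fixed sample with equal cumulative weights, for networks that are linear in the input. Our reachability theorem is global and concerns nonlinear networks.

**Orbits of gradient fields:** Lie algebras and orbits of gradient fields have been used to study mirror flows (Li et al., 2022a), conservation laws (Marcotte et al., 2023) and invariant manifolds (Zhao et al., 2026a,b). These works use orbits to restrict where training can go. We use the orbits of two fixed inputs to construct trajectories. Simultaneous control of many points is also studied for neural ODEs (Cuchiero et al., 2020), where the vector fields can be chosen. Here the data dictate them.

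## 3. Preliminary

**Model:** For a fixed scale $\gamma>0$, let
$$F(\theta)(x)=\gamma\sum_{j=1}^h a_j\tanh\langle w_j,x\rangle,\qquad \theta=(a_j,w_j)_{j=1}^h\in(\mathbb R\times\mathbb R^d)^h .$$
Hidden biases can be included through a constant input coordinate. We write $[n]=\{1,\dots,n\}$.

**Data and loss:** There are $N$ examples and $n\ge2$ distinct inputs $x_1,\dots,x_n$. Example $e\in[N]$ has input $x_{i(e)}$ and label $y_e$. Put
$$f_i(\theta)=F(\theta)(x_i),\qquad V_i=\nabla f_i .$$
The loss $\ell(u,y)$ is nonnegative, convex, nonconstant and real analytic in $u$, with derivative $\ell'$. The main cases are the square loss $\frac12(u-y)^2$ and the logistic loss.

**Schedules:** A *schedule* is a piecewise continuous path $q(t)$ of probability vectors on $[N]$. It defines the flow
$$\dot\theta=-\sum_{e=1}^N q_e(t)\,\ell'\big(f_{i(e)}(\theta),y_e\big)\,V_{i(e)}(\theta),\qquad\theta(0)=\theta_0. \tag{1}$$
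Convexity gives $\frac{d}{dt}\|a\|^2\le2\max_e\ell(0,y_e)$, and $\dot\theta$ is bounded whenever $a$ is. So solutions exist for all $t\ge0$.

A point is *reachable* if it equals $\theta(T)$ for some schedule and some finite $T$. A schedule is *balanced* on $[0,T]$ if $\int_0^Tq_e\,dt=T/N$ for all $e$. It is *admissible* if $\liminf_{t\to\infty}\min_eq_e(t)>0$.

**Minimizers:** Let $S=\operatorname{span}(x_1,\dots,x_n)$. Every trajectory stays in the affine space
$$\mathcal A=\theta_0+(\mathbb R\times S)^h,$$
which is the whole parameter space if the inputs span $\mathbb R^d$. For the square loss, let $\bar y_i$ be the mean label of $x_i$, and put
$$\mathcal M=\{\theta\in\mathcal A: f_i(\theta)=\bar y_i\text{ for all }i\}.$$
When $\mathcal M$ is nonempty, it is the set of global minimizers of the unweighted loss in $\mathcal A$. For $h\ge n$ it is nonempty under Assumption 4.2(i), by Lemma A.1.

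## 4. Main Results

**Definition 4.1 (Ambiguous inputs and nondegenerate parameters).** Let
$$I_i=\Big\{u\in\mathbb R:\ \min_{e:\,i(e)=i}\ell'(u,y_e)<0<\max_{e:\,i(e)=i}\ell'(u,y_e)\Big\}.$$
This is an open interval, and $x_i$ is *ambiguous* if it is nonempty. The *window* of the first two inputs is
$$\mathcal T=\{\theta\in\mathcal A: f_1(\theta)\in I_1,\ f_2(\theta)\in I_2\}.$$
A parameter is *nondegenerate* if the vectors
$$p_j=\big(a_j,\langle w_j,x_1\rangle,\langle w_j,x_2\rangle\big)\in\mathbb R^3$$
satisfy $p_j\ne0$ and $p_j\neq\pm p_k$ for all $j\ne k$.

For the square loss, $I_i$ is the open interval between the smallest and largest label of $x_i$. For the logistic loss, $I_i=\mathbb R$ when $x_i$ occurs with both labels. The degenerate parameters form finitely many affine subspaces of codimension three in $\mathcal A$.

**Assumption 4.2 (Generic inputs).**

- (i) The inputs are nonzero and pairwise nonparallel.
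- (ii) The number $\kappa=\langle x_1,x_2\rangle/\|x_1\|^2$ satisfies $2k\kappa\notin\mathbb Z$ for all $k\in[2h]$.
- (iii) For $i\ge3$, the orthogonal projection of $x_i$ onto $\operatorname{span}(x_1,x_2)$ is $c_ix_1+c_i'x_2$ with $c_ic_i'\ne0$.

For $d\ge2$, these conditions hold on an open set of inputs of full measure. If $\kappa$ is irrational, (ii) holds at every width.

**Summary of Main Results:** Theorem 4.3 shows that reweighting can move freely between nondegenerate points of the window. Since the window contains $\mathcal M$, this gives control over the learned minimizer. Theorems 4.5 and 4.6 obtain such control with more restricted schedules. Theorem 4.7 treats datasets without ambiguity.

### 4.1 Datasets with ambiguous inputs

**Theorem 4.3 (Reachability).** Let Assumption 4.2 hold, let $h\ge4$, and let $x_1,x_2$ be ambiguous. Suppose that $\theta_0$ is nondegenerate and that some point of $\mathcal T$ is reachable. Then every nondegenerate $\theta^*\in\mathcal T$ is reachable by a piecewise constant schedule. For the square loss, this schedule can be chosen balanced.

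*Proof.* See Appendix A.1. ∎

**Corollary 4.4 (Selection of the minimizer).** Let Assumption 4.2 hold, let $h\ge4$, let $x_1,x_2$ be ambiguous, and let $\theta_0$ be nondegenerate.

- (a) For the square loss, suppose that some schedule, for instance the uniform one, converges to a point of $\mathcal M$. Then every nondegenerate point of $\mathcal M$ is the limit of a schedule that is uniform after a finite time.
- (b) For the logistic loss, every nondegenerate point of $\mathcal A$ is reachable.

*Proof.* In (a), $\mathcal T$ is an open neighborhood of $\mathcal M$ in $\mathcal A$, so the convergent trajectory enters it. Use Theorem 4.3 to reach the target, which is stationary under uniform weights. In (b), $\mathcal T=\mathcal A$. ∎

**Theorem 4.5 (Reordering).** Consider the square loss under the hypotheses of Theorem 4.3, and fix a nondegenerate $\theta^*\in\mathcal T$. There are $C,\eta_0>0$ with the following property. For every $0<\eta<\eta_0$ there is a sequence $e_0,\dots,e_{m-1}$, containing every example equally often, such that the iterates
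$$\theta^{k+1}=\theta^k-\eta\big(f_{i(e_k)}(\theta^k)-y_{e_k}\big)V_{i(e_k)}(\theta^k),\qquad\theta^0=\theta_0,$$
satisfy $\|\theta^m-\theta^*\|\le C\eta$.

*Proof.* See Appendix A.2. ∎

**Theorem 4.6 (Nearly uniform weights).** Consider the square loss under Assumption 4.2(i) and (ii). Let every input be ambiguous and let $h\ge n+1$. Suppose that $\theta_0$ is nondegenerate and that uniform training converges to a point of $\mathcal M$. Then for every $\varepsilon>0$, every nondegenerate $\theta^*\in\mathcal M$ is the limit of an eventually uniform schedule with
$$|Nq_e(t)-1|\le\varepsilon\qquad\text{for all }e\text{ and }t .$$

*Proof.* See Appendix A.3. ∎

### 4.2 Datasets without ambiguous inputs

By *kernel scaling* we mean that $\gamma=h^{-1/2}$ and that the entries of $\theta_0$ are independent standard Gaussians.

**Theorem 4.7 (Distinct inputs).** Consider the square loss. Let Assumption 4.2(i) hold and let every input occur once.

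- (a) Assume also (ii). Let $\theta_0$ be nondegenerate, with all residuals nonzero. Suppose that uniform training converges to a point $\bar\theta\in\mathcal M$ at which $V_1,\dots,V_n$ are linearly independent. Then the limits of admissible schedules contain a nonempty relatively open subset of $\mathcal M$, which is a manifold of dimension $\dim\mathcal A-n$.
- (b) Use kernel scaling, and fix $\delta>0$ and a bounded set $B\subset\mathbb R^d$. There are $C,h_0$, depending only on the data, $\delta$ and $B$, such that for $h\ge h_0$ the following holds with probability at least $1-\delta$. Every admissible schedule converges to a point of $\mathcal M$, and any two such limits $\theta,\theta'$ satisfy
$$\sup_{x\in B}|F(\theta)(x)-F(\theta')(x)|\le C\sqrt{\log h/h}.$$

*Proof.* See Appendix A.4. ∎

**Corollary 4.8 (Test predictions of wide networks).** Use the square loss and kernel scaling. Let Assumption 4.2(i) and (iii) hold, and let $\kappa$ be irrational. Fix $k$ test inputs such that all $n+k$ training and test inputs are nonzero and pairwise distinct up to sign. Let $\mathcal Y\subset\mathbb R^k$ be the set of test predictions at those points of $\mathcal M$ that are limits of admissible schedules. For every $\delta>0$ and all large $h$, with probability at least $1-\delta$:

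- If no input is ambiguous, then $\operatorname{diam}\mathcal Y=O(\sqrt{\log h/h})$.
- If $x_1$ and $x_2$ are ambiguous, then $\mathcal Y=\mathbb R^k$.

*Proof.* For the first claim, merge identical examples and apply Theorem 4.7(b).

For the second, uniform training is the same flow as training on the pairs $(x_i,\bar y_i)$ with constant positive weights. By Theorem 4.7(b), it converges to a point of $\mathcal M$ with probability at least $1-\delta$. Almost surely, the initial pairs $(\langle w_j,x_1\rangle,\langle w_j,x_2\rangle)$ are nonzero and distinct up to sign. For $h\ge n+k$, Lemma A.1 shows that the initial feature matrix on all $n+k$ inputs almost surely has rank $n+k$. Changing only the output weights of $\theta_0$ therefore gives a nondegenerate point of $\mathcal M$ with any prescribed test predictions. Apply Corollary 4.4(a). ∎

## 5. Intuition of the Dynamics

This section is informal and uses the square loss.

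**Ambiguity makes training reversible:** Training on one example moves the parameter along an integral curve of $V_i$. The label determines only the speed and direction of travel. With one label, the prediction can only move toward that label. With two labels on either side of the prediction, the schedule can choose either direction.

**Loops accumulate:** With two ambiguous inputs, the schedule can follow $V_1$, $V_2$, $-V_1$ and $-V_2$, each for a short time $s$. The net displacement is $s^2[V_1,V_2]+O(s^3)$. This is small in a wide network, but such loops can be performed any number of times. Nested loops give higher brackets.

**Distinct inputs give a finite budget:** Without ambiguity, motion uses up the residuals. When the tangent kernel is nearly constant and nonsingular, the length of the trajectory has a bound that does not depend on the schedule. A wide network is almost linear over that distance.

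## 6. Mechanism Behind the Dynamics

### 6.1 Orbits of two gradient fields

**Definition 6.1 (Orbit and Lie rank).** The *orbit* of a point under a family of vector fields is the set obtained by following finitely many of their flows, forward or backward. The *Lie span* at a point is the span of the values of the fields and of all their iterated brackets. Its dimension is the *Lie rank*.

Let $H$ be the orthogonal complement of $\operatorname{span}(x_1,x_2)$ in $S$, with orthogonal projection $\Pi_H$. We use the coordinates
$$\theta=(p,U),\qquad p=(p_j)_j\in(\mathbb R^3)^h,\qquad U=(\Pi_Hw_j)_j\in H^h$$
on $\mathcal A$. The fields $V_1,V_2$ depend only on $p$ and move only $p$. All $V_i$ are analytic and grow at most linearly, so their flows are complete. The standard results (B1)–(B5) used below are stated in Appendix B.

**Theorem 6.2 (Full Lie rank).** Let Assumption 4.2(i) and (ii) hold.

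- (a) The fields $V_1,V_2$ have Lie rank $3h$ at every nondegenerate $p$.
- (b) The fields $V_1,\dots,V_n$ have Lie rank $\dim\mathcal A$ at every nondegenerate $\theta\in\mathcal A$.

*Proof of (a).* We may take $\gamma=1$. For one neuron, put
$$z=\langle w,x_1\rangle,\qquad \zeta=\langle w,x_2-\kappa x_1\rangle,\qquad z'=\langle w,x_2\rangle=\kappa z+\zeta .$$
Let $g=\|x_1\|^2$ and $g_\perp=\|x_2-\kappa x_1\|^2>0$. In the coordinates $(a,z,\zeta)$, the fields $V_1,V_2$ act on each neuron by
$$X_1=\tanh z\,\partial_a+ga\operatorname{sech}^2z\,\partial_z,\qquad X_2=\tanh z'\,\partial_a+a\operatorname{sech}^2z'\,(\kappa g\,\partial_z+g_\perp\partial_\zeta).$$

Suppose the rank is less than $3h$ at a nondegenerate point. By (B1), its orbit $O$ is a connected analytic manifold of dimension less than $3h$. Each flow moves all neurons by the same odd diffeomorphism of $\mathbb R^3$, so every point of $O$ is nondegenerate.

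**Step 1: choosing a base point.** Define $\psi_\pm=\sqrt g\,a\pm\sinh z$. We claim that $\psi_+$ cannot vanish identically along the $X_2$-trajectory of a nonzero neuron.

Suppose it does. If $z'$ is constant on the trajectory, then $a\equiv0$, hence $z'=0$, and $\psi_+=0$ gives $z=0$. The neuron would be zero. So $z'$ ranges over an interval.

Let $g_2=\|x_2\|^2$ and $\kappa'=\langle x_1,x_2\rangle/g_2$. Both $g_2a^2-\sinh^2z'$ and $\omega=z-\kappa'z'$ are constant along $X_2$. Since $ga^2=\sinh^2z$, the function
$$\frac{g_2}{g}\sinh^2(\kappa'z'+\omega)-\sinh^2z'$$
is constant on an interval of $z'$. Comparing exponentials gives $|\kappa'|=1$ and $(g_2/g)e^{\pm2\omega}=1$, so $g_2=g$. Then $|\langle x_1,x_2\rangle|=\|x_1\|\|x_2\|$, contradicting (i).

Thus none of the $h$ analytic functions $\psi_+(p_j)$ vanishes identically on $O$, and some point of $O$ makes all of them nonzero. Changing the sign of a neuron preserves both fields and nondegeneracy. We may therefore assume that $\psi_+(p_j)>0$ for all $j$ at this point. From now on, follow the flow of $V_1$ from this point.

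**Step 2: the trajectory at infinity.** Let $\mathbb K$ be the field of germs at $t=+\infty$ given by convergent real Laurent series in $1/t$ with finitely many positive powers of $t$. It is closed under differentiation. Each nonzero element is asymptotic to a nonzero multiple of an integer power of $t$.

Along $X_1$ we have $\dot\psi_\pm=\pm\sqrt g\,\psi_\pm/\cosh z$. So $\psi_-$ is bounded and $\psi_+$ increases. If $\psi_+$ were bounded, then $\cosh z$ would be bounded and $\psi_+$ would grow exponentially. Hence $\psi_+\to\infty$, and both $a$ and $v=\sinh z$ tend to $+\infty$.

The quantity $c=ga^2-v^2$ is conserved. For large $t$,
$$\sqrt g\,\frac{dt}{dv}=\sqrt{\frac{1+v^{-2}}{1+cv^{-2}}}.$$
The right side is a convergent power series in $v^{-2}$ with constant term $1$, so integrating it produces no logarithm. Thus $1/t$ is an analytic function of $1/v$ near $0$, with value $0$ and derivative $\sqrt g$ there. By the inverse function theorem, $v\in\mathbb K$ and $v\sim\sqrt g\,t$. Since $a=v\sqrt{(1+cv^{-2})/g}$ and $\cosh z=v\sqrt{1+v^{-2}}$, every neuron satisfies
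$$a,\ \cosh z,\ e^z\in\mathbb K,\qquad a\sim t,\qquad e^z\sim2\sqrt g\,t. \tag{2}$$

**Step 3: a covector normal to the orbit.** Choose a nonzero covector that annihilates the tangent space of $O$ at the base point, and transport it by the flow of $V_1$:
$$\lambda(t)=\sum_j(\alpha_j\,da_j+\beta_j\,dz_j+\nu_j\,d\zeta_j).$$
It stays nonzero and annihilates the tangent space of $O$ for all $t$. The adjoint equation gives
$$\dot\nu_j=0,\qquad\dot\alpha_j=-g\beta_j\operatorname{sech}^2z_j. \tag{3}$$

The flow acts separately on the neurons. So for each $j$, the pairing with $X_1$,
$$A_j=\alpha_j\tanh z_j+g\beta_ja_j\operatorname{sech}^2z_j=\alpha_j\dot a_j-a_j\dot\alpha_j,$$
is constant. Hence $\frac d{dt}(\alpha_j/a_j)=-A_j/a_j^2$. By (2), the right side belongs to $\mathbb K$ and is $O(t^{-2})$, so its primitives belong to $\mathbb K$. Therefore $\alpha_j\in\mathbb K$, and $\beta_j\in\mathbb K$ by (3).

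Since $V_2$ is tangent to $O$, we obtain
$$\sum_{j=1}^h\big(\alpha_j\tanh z_j'+b_j\operatorname{sech}^2z_j'\big)=0,\qquad b_j=a_j(\kappa g\beta_j+g_\perp\nu_j)\in\mathbb K. \tag{4}$$

**Step 4: separating the neurons.** By (2),
$$e^{2z_j'}=t^{2\kappa}u_j,\qquad u_j=e^{2\zeta_j}(e^{z_j}/t)^{2\kappa}\in\mathbb K\setminus\{0\}.$$
The $u_j$ are pairwise distinct. Indeed, $u_j=u_k$ implies $\kappa(z_j-z_k)=\zeta_k-\zeta_j$, whose left side tends to $0$ by (2). Since $\kappa\neq0$, this gives $\zeta_j=\zeta_k$ and $z_j\equiv z_k$. Differentiating gives $a_j\equiv a_k$, which contradicts nondegeneracy.

Equation (4) says that the rational function
$$R(Y)=\sum_{j=1}^h\Big(\alpha_j+\frac{4b_j-2\alpha_j}{1+u_jY}-\frac{4b_j}{(1+u_jY)^2}\Big)\in\mathbb K(Y)$$
vanishes at $Y=t^{2\kappa}$. Clearing denominators gives
$$\sum_{k=0}^{2h}C_k(t)\,t^{2k\kappa}=0,\qquad C_k\in\mathbb K .$$
By (ii), the nonzero terms of this sum have pairwise different growth exponents, so they cannot cancel. Hence every $C_k$ is zero, and $R=0$ in $\mathbb K(Y)$.

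The poles $-1/u_j$ are distinct, so uniqueness of partial fractions gives $b_j=0$ and $\alpha_j=0$ for all $j$. Then (3) gives $\beta_j=0$, and $b_j=0$ gives $\nu_j=0$. This contradicts $\lambda\ne0$. ∎

*Proof of (b).* By (a), a covector that annihilates the Lie span at $(p,U)$ has the form $(0,\mu)$ with $\mu\in H^h$. The flows of $V_1,V_2$ preserve this covector, and they preserve the Lie span by (B1). By (a) and (B2), they act transitively on the connected set of nondegenerate $p$. Pairing the covector with $V_i$ therefore gives
$$\sum_ja_j\operatorname{sech}^2\langle w_j,x_i\rangle\,\langle\mu_j,x_i\rangle=0$$
at $(p',U)$ for every nondegenerate $p'$, and by continuity for every $p'$. Varying $a$ shows that $\langle\mu_j,x_i\rangle=0$ for all $i,j$. Since $\mu_j\in S$, we get $\mu=0$. ∎

### 6.2 Implications for reweighting

**Nonlinearity in the parameters is not enough:** For a diagonal linear network $\sum_lk_l(\theta_l)x_l$, each block $\theta_l$ stays on one integral curve of $\nabla k_l$, along which $k_l$ increases (Zhao et al., 2026b). Under any schedule, the vector $\tau$ of times traveled along these curves lies in $S$. Two minimizers of the square loss with times $\tau,\tau'\in S$ have the same training predictions, so
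$$\sum_l(\tau_l-\tau_l')(k_l-k_l')=0 .$$
Every term is nonnegative, so $k=k'$. The two predictors coincide, whatever the number of ambiguous inputs.

**Some hypotheses are necessary:** Suppose $n=2$. A degenerate parameter is then never reachable from a nondegenerate one. If in addition $\kappa=0$, every neuron conserves $a^2-\sinh^2z/g-\sinh^2z'/g_2$, so (ii) cannot simply be dropped. If the dataset has only one distinct input, all schedules stay on a single curve, even when that input is ambiguous.

## 7. Limitations and Discussion

### 7.1 Limitations

**Architecture:** The proof of Theorem 6.2 uses the tanh activation and the separation of neurons in a two-layer network. We make no claim for deeper networks or for ReLU.

**Cost of control:** The schedules depend on the target and on the initialization, and we do not bound their duration. Theorem 4.5 permutes the whole training stream, so examples may move between epochs.

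### 7.2 Discussion

**Guarantees for reweighting methods:** With two ambiguous inputs, Corollary 4.8 rules out any bound on test predictions that holds for all admissible schedules. This remains true at arbitrarily large width and for arbitrarily small label disagreement. A guarantee must use further information, such as the rule that generates the weights or the training time. Our results do not show that any particular rule improves generalization.

**Remaining cases:** We do not know whether one ambiguous input, together with enough other inputs, gives complete control. We also do not know whether nearly uniform weights suffice when only two inputs are ambiguous.

## 8. Conclusion

We studied the minimizers that a two-layer tanh network can reach by reweighting a fixed dataset. With distinct inputs, they form a full-dimensional set whose predictions concentrate as the width grows under kernel scaling. With two ambiguous inputs, they include every nondegenerate minimizer compatible with the span of the data. Ambiguous inputs make two gradient fields reversible, and the brackets of these fields move all neurons independently.

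## Appendix A. Proof of Theorems

### A.1 Proof of Theorem 4.3

We need three lemmas. The first is classical (Sussmann, 1992). The second uses the device of moving a redundant neuron, as in Nguyen (2019).

**Lemma A.1.** Let $x_1,\dots,x_m$ be nonzero and pairwise distinct up to sign. The functions $w\mapsto\tanh\langle w,x_i\rangle$ are linearly independent on $\operatorname{span}(x_1,\dots,x_m)$. Consequently, $\det(\tanh\langle w_j,x_i\rangle)_{i,j\le m}$ is a nonzero analytic function of $w_1,\dots,w_m$.

*Proof.* Restrict to a line $w=t\bar w$ for which the numbers $|\langle\bar w,x_i\rangle|$ are distinct and positive. In a nontrivial linear combination, the term with the largest such number has a complex pole closer to $t=0$ than all other terms. So the combination is not zero. The vectors $(\tanh\langle w,x_i\rangle)_i$ therefore span $\mathbb R^m$. ∎

**Lemma A.2.** Let Assumption 4.2(i) hold. Let $2\le m\le n$, $h\ge m+1$ and $S_m=\operatorname{span}(x_1,\dots,x_m)$. For nonempty open intervals $J_1,\dots,J_m$, the set of nondegenerate $\theta\in(\mathbb R\times S_m)^h$ with $f_i(\theta)\in J_i$ for all $i\le m$ is nonempty, open and connected.

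*Proof.* Let $\varphi(w)=\gamma(\tanh\langle w,x_i\rangle)_{i\le m}$, and let $A(W)$ be the matrix with columns $\varphi(w_j)$. By Lemma A.1, the set $\mathcal W=\{W:\operatorname{rank}A(W)=m\}$ is open and dense.

It is also path connected. Given $W,W'\in\mathcal W$, perturb them within small balls in $\mathcal W$ so that any $m$ of the $2h$ vectors $\varphi(w_j),\varphi(w_j')$ are independent. Then move $w_j$ to $w_j'$, one index at a time. The other $h-1\ge m$ columns keep the rank equal to $m$.

Let $\Omega=\{(a,W):A(W)a\in\prod_iJ_i\}$, an open set. Over $\mathcal W$ it has convex fibers and the continuous section $a=A(W)^+u$, where $u\in\prod_iJ_i$ is fixed and $A^+$ is the pseudoinverse. So the part of $\Omega$ over $\mathcal W$ is nonempty and connected. This part is dense in $\Omega$, so $\Omega$ is connected. Removing finitely many subspaces of codimension three from a connected open set leaves it connected. ∎

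**Lemma A.3.** Let Assumption 4.2 hold and let $h\ge4$. Fix $i\ge3$, $U\in H^h$ and $b\in\mathbb R^h\setminus\{0\}$. As $p$ ranges over nondegenerate points, the vector
$$\Big(f_1,\ f_2,\ f_i,\ \gamma\sum_jb_ja_j\operatorname{sech}^2\langle w_j,x_i\rangle\Big)$$
takes every value in $\mathbb R^4$.

*Proof.* The vector is linear in $a$. Up to the factor $\gamma$, the coefficient of $a_j$ is
$$\big(\tanh z_j,\ \tanh z_j',\ \tanh s_j,\ b_j\operatorname{sech}^2s_j\big),\qquad s_j=c_iz_j+c_i'z_j'+\langle U_j,x_i\rangle,$$
where $z_j=\langle w_j,x_1\rangle$ and $z_j'=\langle w_j,x_2\rangle$ are free.

The four functions $\tanh z_j$, $\tanh z_j'$, $\tanh s_j$ and $\operatorname{sech}^2s_j$ are linearly independent. Indeed, $\partial_{z_j}\partial_{z_j'}$ removes the first two and sends the others to nonzero multiples of $\tanh''(s_j)$ and $\tanh'''(s_j)$. These are odd and even in $s_j$, respectively.

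Say $b_1\neq0$. Choose $(z_j,z_j')$ for $j=2,3,4$ so that the first three coordinates of their coefficient vectors form a basis of $\mathbb R^3$. Then choose $(z_1,z_1')$ so that its coefficient vector lies outside their span. The linear map now has rank four. A small perturbation preserves this rank and makes all pairs $(z_j,z_j')$ nonzero and distinct up to sign. Every choice of $a$ is then nondegenerate. ∎

*Proof of Theorem 4.3.* Let $\mathcal P$ be the set of nondegenerate $p$ with $f_1\in I_1$ and $f_2\in I_2$. The nondegenerate part of $\mathcal T$ is $\mathcal P\times H^h$.

**Entering the window.** Some schedule reaches the open set $\mathcal T$. By approximation in $L^1$ and Grönwall's inequality, a piecewise constant schedule does too. Multiply all its durations by $s\in[0,1]$. The endpoint is analytic in $s$ and nondegenerate at $s=0$, so it is degenerate for only finitely many $s$. For a suitable $s$ near $1$, it lies in $\mathcal P\times H^h$.

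**Moving $p$.** By Lemma A.2 with $m=2$, Theorem 6.2(a) and (B2), any two points of $\mathcal P$ are joined by finitely many arcs of $\pm V_1,\pm V_2$ inside $\mathcal P$.

On an arc of $\pm V_i$, the value $f_i$ ranges over a compact interval $[u_0,u_1]\subset I_i$. Some example with input $x_i$ has $\ell'(u_1,y_e)<0$. By convexity, $\ell'(\cdot,y_e)$ is negative and bounded away from zero on this interval. Training on that example alone therefore traverses the arc in the direction $+V_i$ in finite time. An example with $\ell'(u_0,y_e)>0$ gives the direction $-V_i$. So we can move between any two points of $\mathcal P$ without changing $U$.

**Moving $U$.** If $H=\{0\}$ there is nothing to prove. Otherwise fix $\bar U$. Training on example $e$, with $i=i(e)$, at the point $(p,\bar U)$ gives $U$ the velocity
$$v(p,e)=-\gamma\,\ell'(f_i,y_e)\,\big(a_j\operatorname{sech}^2\langle w_j,x_i\rangle\,\Pi_Hx_i\big)_j .$$

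Let $\mu\in H^h$ be nonzero. For some $i\ge3$, the vector $b=(\langle\mu_j,x_i\rangle)_j$ is nonzero. Take an example $e$ with this input. By Lemma A.3, we can choose $p\in\mathcal P$ so that $\ell'(f_i,y_e)\ne0$ and $\langle\mu,v(p,e)\rangle>0$. Hence the convex cone generated by these velocities lies in no closed half-space, and it equals $H^h$.

Write each vector of a basis of $H^h$, and its negative, as a nonnegative combination of such velocities. This gives finitely many velocities $v_k=v(p^{(k)},e_k)$, $k\in[m]$, and a continuous map $\tau:H^h\to[0,\infty)^m$ with
$$\sum_k\tau_k(\xi)v_k=\xi,\qquad\|\tau(\xi)\|\le C\|\xi\| .$$

Start from $U$ near $\bar U$. For $k=1,\dots,m$, move $p$ to $p^{(k)}$ and then train on $e_k$ for time $t_k$. For small $t=(t_k)_k$, the coordinate $p$ stays in the open set $\mathcal P$, so each move is possible. Let $\Phi(t,U)$ be the final value of $U$. This map is $C^1$ near $(0,\bar U)$, with
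$$\Phi(0,U)=U,\qquad\partial_{t_k}\Phi(0,\bar U)=v_k .$$
So for a small $\rho>0$,
$$\|\Phi(\tau(\xi),U)-U-\xi\|\le\rho/2\qquad\text{whenever }\|\xi\|\le\rho\text{ and }\|U-\bar U\|\le\rho .$$

If $\|U'-U\|\le\rho/2$, the map $\xi\mapsto\xi+U'-\Phi(\tau(\xi),U)$ sends the closed ball of radius $\rho$ into itself. By Brouwer's theorem it has a fixed point, at which $\Phi=U'$. Thus any two values of $U$ within $\rho/4$ of $\bar U$ can be reached from each other.

The classes of mutual reachability in $H^h$ are therefore open, and by connectedness there is only one. Together with the previous step, this shows that every point of $\mathcal P\times H^h$ is reachable from every other by a piecewise constant schedule.

**Balancing.** Consider the square loss. For each $i$, there are nondegenerate points of $\mathcal T$ with $f_i<\bar y_i$ and with $f_i>\bar y_i$. This follows from Lemma A.2 for $i\le2$ and from Lemma A.3 for $i\ge3$. Choose a schedule that visits all these points and ends at $\theta^*$. Along its trajectory, each $f_i$ takes every value in a neighborhood of $\bar y_i$.

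Let $Q_e$ be the total weight that this schedule gives to example $e$. For $L>\max_eQ_e$, put
$$D_e=L-Q_e,\qquad u_i=\frac{\sum_{i(e)=i}D_ey_e}{\sum_{i(e)=i}D_e}.$$
As $L\to\infty$, we have $u_i\to\bar y_i$. So for large $L$, the trajectory passes through a point with $f_i=u_i$ for each $i$.

At that point, insert a phase of length $\sum_{i(e)=i}D_e$ that uses only the examples with input $x_i$, with weights proportional to $D_e$. The weighted gradient is zero, so the parameter does not move. After these $n$ insertions, the endpoint is still $\theta^*$ and every example has total weight $L$. ∎

### A.2 Proof of Theorem 4.5

Take a balanced schedule $q$ on $[0,T]$ whose trajectory $\theta(t)$ ends at $\theta^*$, and let $Q_e(t)=\int_0^tq_e$. Make $\lfloor T/(N\eta)\rfloor$ copies of every example. Stamp the $k$-th copy of $e$ with the first time at which $Q_e=k\eta$. Sorting all copies by their stamps gives $e_0,\dots,e_{m-1}$, with $T-N\eta<m\eta\le T$.

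Let $n_e(k)$ count the copies of $e$ among the first $k$ terms, and let $t$ be the stamp of the last of these terms. Then $|\eta n_e(k)-Q_e(t)|\le\eta$. Summing over $e$ gives $|k\eta-t|\le N\eta$, and therefore
$$|\eta n_e(k)-Q_e(k\eta)|\le(N+1)\eta. \tag{5}$$

Put $G_e=-(f_{i(e)}-y_e)V_{i(e)}$. The functions $t\mapsto G_e(\theta(t))$ are Lipschitz on $[0,T]$. Summation by parts and (5) give, uniformly in $k\le m$,
$$\eta\sum_{l<k}G_{e_l}(\theta(l\eta))=\int_0^{k\eta}\sum_eq_e(t)G_e(\theta(t))\,dt+O(\eta)=\theta(k\eta)-\theta_0+O(\eta).$$

Let $\Lambda$ be a Lipschitz constant for all $G_e$ on a ball containing the unit neighborhood of the trajectory. The errors $\epsilon_k=\|\theta^k-\theta(k\eta)\|$ satisfy
$$\epsilon_k\le\Lambda\eta\sum_{l<k}\epsilon_l+O(\eta)$$
as long as the earlier errors are at most $1$. For small $\eta$, induction and the discrete Grönwall inequality give $\epsilon_k=O(\eta)$ for all $k\le m$. Finally, $\|\theta(m\eta)-\theta^*\|=O(\eta)$. ∎

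### A.3 Proof of Theorem 4.6

For $\delta>0$, let $\Omega_\delta$ be the set of nondegenerate $\theta\in\mathcal A$ with $|f_i(\theta)-\bar y_i|<\delta$ for all $i$. The uniform trajectory is analytic in time and nondegenerate at time zero, so it is degenerate only at isolated times. Since it converges to a point of $\mathcal M$, it enters $\Omega_\delta$.

Let $N_i$ be the number of examples with input $x_i$, and let $\sigma_i^2=N_i^{-1}\sum_{i(e)=i}(y_e-\bar y_i)^2>0$. By Lemma A.2 with $m=n$, Theorem 6.2(b) and (B2), there is a path in $\Omega_\delta$ from a point of the uniform trajectory to $\theta^*$ of the form
$$\dot\theta=\sum_iu_i(t)V_i(\theta),$$
with $u_i$ piecewise constant. Slowing the path down, we may assume that $|u_i|\le\delta N_i/N$. Along this path, define
$$b_i(t)=f_i(\theta(t))-\bar y_i+\frac{N}{N_i}u_i(t),\qquad q_e(t)=\frac1N\Big(1+b_i(t)\frac{y_e-\bar y_i}{\sigma_i^2}\Big)\quad\text{for }i(e)=i .$$

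We have $|b_i|\le2\delta$, so $|Nq_e-1|\le\min(\varepsilon,1)$ if $\delta$ is small. The examples with input $x_i$ have total weight $N_i/N$ and weighted mean label $\bar y_i+b_i$. Hence $q(t)$ is a probability vector, and along the path the right side of (1) equals
$$\sum_i\frac{N_i}N(\bar y_i+b_i-f_i)V_i=\sum_iu_iV_i .$$
By uniqueness, this schedule produces the path. After it arrives at $\theta^*$, use uniform weights. ∎

### A.4 Proof of Theorem 4.7

Write $r_i=f_i-y_i$ for the residuals.

*Proof of (a).* Near $\bar\theta$, the set $\mathcal M$ is a manifold of codimension $n$ in $\mathcal A$. On it, the Hessian of the uniform loss is $\frac1n\sum_iV_iV_i^\top$, which is positive definite on the normal space. By (B4), the limit map of uniform training is $C^1$ near $\bar\theta$. It is the identity on $\mathcal M$, so it is a submersion into $\mathcal M$ on a smaller neighborhood.

For large $T$, the time-$T$ uniform flow maps a neighborhood $\Omega$ of $\theta_0$ diffeomorphically into that neighborhood. So the limit map is an open map from $\Omega$ to $\mathcal M$.

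Training on example $i$ alone follows $-r_iV_i$. Since all $r_i(\theta_0)\ne0$, these fields have the same Lie span at $\theta_0$ as the $V_i$. This span is full by Theorem 6.2(b). By (B3), the reachable set contains a nonempty open subset of $\Omega$. Switching to uniform weights at its points proves the claim. ∎

For (b), we need a Lyapunov function that works for all schedules and tolerates small changes in the kernel.

**Lemma A.4.** For every positive definite $n\times n$ matrix $K$, there is a norm $\Gamma$ on $\mathbb R^n$ with the following property. For every $r$, every probability vector $q$ and $0\le t\le1/\max_iK_{ii}$, the vector $u=(q_ir_i)_i$ satisfies
$$\Gamma(r-tKu)\le\Gamma(r)-t\|u\|_1 .$$

*Proof.* Let $K_{:,i}$ be the $i$-th column of $K$. The map $P_ir=r-(r_i/K_{ii})K_{:,i}$ is the orthogonal projection onto $\{r_i=0\}$ for the inner product $r^\top K^{-1}r'$. It moves $r$ by the distance $|r_i|/\sqrt{K_{ii}}$. Define
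$$\Gamma(r)=\sup\sum_k\frac{|r^{(k)}_{i_k}|}{K_{i_ki_k}},\qquad r^{(0)}=r,\quad r^{(k+1)}=P_{i_k}r^{(k)},$$
where the supremum is over all finite sequences of indices. It is finite by (B5). It is a supremum of seminorms and is at least $|r_i|/K_{ii}$ for each $i$, so it is a norm.

Prepending $i$ to a sequence shows that $\Gamma(P_ir)\le\Gamma(r)-|r_i|/K_{ii}$. With $\lambda_i=tq_iK_{ii}$, we have the convex combination
$$r-tKu=\Big(1-\sum_i\lambda_i\Big)r+\sum_i\lambda_iP_ir .$$
The claim follows from the convexity of $\Gamma$. ∎

*Proof of (b).* We combine Lemma A.4 with the usual lazy-training estimates (Chizat et al., 2019). Enlarge $B$ to contain the training inputs. Let $K(\theta)_{ik}=\langle V_i(\theta),V_k(\theta)\rangle$ and $K^\infty=\mathbb E K(\theta_0)$. The matrix $K^\infty$ does not depend on $h$. It dominates the Gram matrix of the functions in Lemma A.1 under the Gaussian measure, so it is positive definite.

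Let $\Gamma$ be the norm of Lemma A.4 for $K^\infty$. Choose $0<\epsilon_0\le\lambda_{\min}(K^\infty)/2$ such that $\Gamma(Du)\le\|u\|_1/2$ for all $u$ and all matrices $D$ with $\|D\|\le\epsilon_0$.

By Chebyshev's inequality, the law of large numbers and Gaussian tail bounds, there is a constant $C_0$ such that, for large $h$, with probability at least $1-\delta$,
$$\Gamma(r(0))\le C_0,\quad\|K(\theta_0)-K^\infty\|\le\epsilon_0/2,\quad\|a(0)\|^2\le2h,\quad\|a(0)\|_\infty\le2\sqrt{\log h}.$$
The rest of the argument is deterministic on this event.

Fix $R>0$, and let $h\ge R^2$, $\|\theta-\theta_0\|\le R$ and $x\in B$. The Hessian of $F(\theta)(x)$ is block diagonal over the neurons, and the derivatives of $\tanh$ are bounded. Hence
$$\|\nabla_\theta F(\theta)(x)\|\le C_1,\qquad\|\nabla_\theta^2F(\theta)(x)\|\le\epsilon_h:=C_1\frac{\sqrt{\log h}+R}{\sqrt h},$$
where $C_1$ depends only on $B$. Take $R=2C_0C_1+1$. For large $h$, we then have $\|K(\theta)-K^\infty\|\le\epsilon_0$ throughout this ball.

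Consider any schedule, and put $u=(q_ir_i)_i$, so that $\dot r=-K(\theta)u$. While $\theta$ is in the ball, Lemma A.4 gives, for almost every $t$,
$$\frac d{dt}\Gamma(r)\le-\|u\|_1+\Gamma\big((K(\theta)-K^\infty)u\big)\le-\tfrac12\|u\|_1 .$$
Thus $\int\|u\|_1\,dt\le2C_0$, and the trajectory has length at most $2C_0C_1<R$. So it never leaves the ball, and it converges to some $\theta_\infty$. For an admissible schedule, $\int\|r\|_1\,dt<\infty$, so $\theta_\infty\in\mathcal M$.

Put $s=\int_0^\infty u\,dt$. Integrating the derivative of the prediction gives, uniformly in $x\in B$ and in the schedule,
$$F(\theta_\infty)(x)=F(\theta_0)(x)-\sum_is_i\langle\nabla_\theta F(\theta_0)(x),V_i(\theta_0)\rangle+O(\epsilon_h). \tag{6}$$
At the training inputs, (6) gives $s=K(\theta_0)^{-1}r(0)+O(\epsilon_h)$. The leading term does not depend on the schedule. Substituting it into (6) proves the claim. ∎

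## Appendix B. Standard Results Used in the Proofs

Results (B1)–(B3) concern a family of analytic vector fields on an open subset $\Omega$ of a Euclidean space. They can be found in Chapters 2 and 3 of Jurdjevic (1997).

**(B1) Hermann–Nagano theorem.** Every orbit is a connected, immersed analytic submanifold. Its tangent space at each point is the Lie span. In particular, the flows of the fields map Lie spans to Lie spans.

**(B2) Chow–Rashevskii theorem.** If $\Omega$ is connected and the Lie rank equals $\dim\Omega$ everywhere, then any two points are joined inside $\Omega$ by finitely many integral arcs, followed forward or backward.

**(B3) Krener's theorem.** Suppose that the Lie rank equals $\dim\Omega$ at a point. Then every neighborhood of this point contains a nonempty open set whose points are reached from it by finitely many forward integral arcs.

**(B4) The limit map** (Falconer, 1983; see also Li et al., 2022b). Suppose that the global minimizers of a smooth function form a smooth manifold near a minimizer $\bar\theta$, and that the Hessian is positive definite on its normal spaces. Then gradient flow from every point near $\bar\theta$ converges to a point of this manifold, and the limit is a $C^1$ function of the starting point.

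**(B5) Length of sequences of projections** (Güntürk and Thao, 2019). Let $P_1,\dots,P_n$ be orthogonal projections onto linear subspaces of a finite-dimensional Hilbert space. There is a constant $C$ such that every sequence $r^{(k+1)}=P_{i_k}r^{(k)}$, with arbitrary indices $i_k$, satisfies
$$\sum_k\|r^{(k+1)}-r^{(k)}\|\le C\|r^{(0)}\| .$$
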